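# A sharp threshold for the breakdown of quadratic inference functions in balanced stepped-wedge designs with time-varying effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic inference functions (QIF) were recently proposed for stepped-wedge designs, with the guarantee that they are asymptotically at least as precise as working independence when the number of periods is fixed. We ask how many clusters this guarantee needs. We study the global minimizer of the QIF objective with the independence and exchangeable bases, fixed sequence sizes, no empty cluster-periods, and adjusted outcomes centered in each period. Under period-specific or saturated effects, the infimum of the objective is at most an explicit design constant for every data set with a nonsingular within-sequence covariance. As a result, the QIF goodness-of-fit test cannot reject in many small trials. We then consider period- or duration-specific effects with $J$ sequences of $n$ clusters, where $n,J\to\infty$, assuming Gaussian outcomes, a prespecified adjustment, and a mild covariance condition. The estimated average effect diverges with probability $P(\chi^2_{J-1}>n)+o(1)$ and otherwise converges to the truth. The threshold is therefore $J^2$ clusters, although there are only about $2J$ estimating functions and working independence is consistent throughout. In the same setting, centering the weight matrix within sequences recovers the intended precision whenever $n/\log J\to\infty$.

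**Keywords**: Continuous updating, goodness of fit, many moment conditions, staggered roll-out, time-varying treatment effect.

## 1 Introduction

A stepped-wedge trial randomizes the time at which each cluster starts treatment. Its precision depends on how the analysis uses the correlation between periods, and its validity depends on allowing the effect to change with calendar time or exposure duration (Hussey and Hughes, 2007; Kenny et al., 2022; Wang et al., 2024). Lyu and Wang (2026) addressed both needs by combining centered treatment indicators and flexible covariate adjustment with quadratic inference functions (QIF; Qu et al., 2000). They proved that, as the number of clusters $I$ grows with the number of periods $J$ fixed, adding basis matrices cannot increase the asymptotic variance. With time-varying effects, however, the number of estimating functions grows with $J$, and real trials often have few clusters per sequence. It is natural to ask how large $I$ must be, relative to $J$, for the guarantee to be meaningful.

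QIF is a continuously updated method-of-moments estimator. Such estimators can have heavy tails (Hansen et al., 1996), and QIF can be imprecise in small cluster trials (Westgate and Braun, 2012). Newey and Windmeijer (2009) gave sufficient conditions for consistency with many moments, for a parameter of fixed dimension in a compact set. The idea closest to ours is that the value of a continuously updated objective at infinity is a rank statistic, which bounds the overidentification statistic. Gospodinov et al. (2017) and Kleibergen and Zhan (2021) used this idea to explain spurious inference under weak or failed identification, and Moreira et al. (2026) account for the value at infinity when computing global minimizers. In our setting the model is correct and the derivative of the estimating equations is nonrandom and of full rank. To our knowledge, a breakdown of QIF in this setting has not been described.

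In this article, we answer the question for the independence and exchangeable bases when sequence sizes are fixed by design. First, under period-specific or saturated effects, the objective has a limit at infinity that is bounded by a design constant, whatever covariate adjustment is used before centering. Second, for balanced Gaussian trials with period- or duration-specific effects, we find the limiting probability that the estimator escapes in this way. It passes from one to zero in a window of width $J^{3/2}$ around $I=J^2$. Third, in the same trials, a closed-form modification attains the intended variance once $I$ is of larger order than $J\log J$.

Section 2 describes two designs. Sections 3 and 4 give the assumptions and estimators, Section 5 states the results, and Section 6 evaluates them for the two designs. Section 7 discusses their scope. All proofs are in Supplementary Materials A and B.

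## 2 Motivating examples

### 2.1 A small cluster-randomized trial

Suppose that 20 clusters are divided equally among five sequences. Under period-specific effects, QIF with two bases uses eight estimating functions for four parameters. The investigator might report the average effect and use the minimized objective to check the model.

### 2.2 A long individually randomized roll-out

Lyu and Wang (2026) analyze a police training program with 5,537 officers. Their first version describes 72 monthly steps, and their revision reports 47 distinct training times. With at most about 144 estimating functions under period- or duration-specific effects, the sample appears ample in either case.

## 3 Definition and assumptions

There are $J\ge3$ sequences. Cluster $i\in\{1,\dots,I\}$ starts treatment in period $Z_i\in\{1,\dots,J\}$. We consider period-specific (P), duration-specific (D), and saturated (S) effects. As in Lyu and Wang (2026), the analysis uses periods $1,\dots,r$, where $r=J$ under D and $r=J-1$ otherwise. The effects $\beta\in\mathbb R^p$ enter through $r\times p$ matrices $D_z$, with

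$$
(D_z\beta)_j=1\{z\le j\}\times
\begin{cases}\beta_j&\text{under P},\\ \beta_{j-z+1}&\text{under D},\\ \beta_{zj}&\text{under S}.\end{cases}
$$

Thus $p=r$ under P and D. The usual summary is the average effect $\theta(\beta)=p^{-1}\mathbf 1^\top\beta$.

**Assumption 1. (Fixed allocation)** Sequence $z$ contains a fixed number $n_z\ge1$ of clusters, and no cluster-period is empty.

Put $\pi_z=n_z/I$ and $\widetilde D_z=D_z-\sum_y\pi_yD_y$. To form $Y_i\in\mathbb R^r$, subtract the covariate adjustment from each outcome, average within cluster-periods, and subtract the trial-wide mean of each period. The last step fits period intercepts and gives $\sum_iY_i=0$. We write $\bar Y_z$ for the mean in sequence $z$.

Our finite-sample result needs no model for the outcomes. The asymptotic results use two further assumptions.

**Assumption 2. (Balanced Gaussian trial)** We have $n_z=n$ for all $z$, and the adjustment function is prespecified. Before centering, the adjusted means of cluster $i$ equal $\mu+D_{Z_i}\Delta+\epsilon_i$. The $\epsilon_i$ are independent $N(0,\Sigma)$ vectors, independent of the allocation.

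**Assumption 3. (Covariance)** For a fixed $c_0>0$, the matrix $\Sigma$ is positive definite, its diagonal entries lie in $[c_0,1]$, and $\mathbf 1^\top\Sigma\mathbf 1\ge c_0r\|\Sigma\|$.

Assumption 1 describes the usual way of randomizing a stepped-wedge trial. It differs from the independent assignment assumed by Lyu and Wang (2026), a point we return to in Section 7. Assumption 2 makes the treatment-effect model correct, with true average effect $\theta_0=\theta(\Delta)$.

Assumption 3 holds with $c_0=1/2$ for every positive definite stationary correlation matrix whose autocorrelations $\rho_k$ are nonnegative and nonincreasing. Indeed, $\|\Sigma\|\le1+2\sum_k\rho_k$, while Chebyshev's sum inequality gives $\mathbf 1^\top\Sigma\mathbf 1\ge r+r\sum_k\rho_k$. This covers independence, exchangeable correlation, exponential decay, and their mixtures.

## 4 Estimators

### 4.1 Working independence and QIF

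We use the bases $\mathrm{Id}$ and $\mathbf 1\mathbf 1^\top$ on cluster-period means, which span the same space as those simulated in the revision of Lyu and Wang (2026). The estimating function is

$$
\psi_i(\beta)=\begin{pmatrix}\widetilde D_{Z_i}^\top(Y_i-\widetilde D_{Z_i}\beta)\\ \widetilde D_{Z_i}^\top\mathbf 1\mathbf 1^\top(Y_i-\widetilde D_{Z_i}\beta)\end{pmatrix},
$$

with redundant components removed. The independence estimator $\widehat\beta_{\rm ind}$ sets the sum of the first block to zero. The QIF objective is

$$
Q(\beta)=\Big\{\sum_i\psi_i(\beta)\Big\}^\top\Big\{\sum_i\psi_i(\beta)\psi_i(\beta)^\top\Big\}^{-}\Big\{\sum_i\psi_i(\beta)\Big\},
$$

where a generalized inverse is used if necessary. Because the infimum need not be attained, $\widehat\beta_{\rm QIF}$ denotes any measurable choice with $Q(\widehat\beta_{\rm QIF})\le\inf Q+1$. This includes every global minimizer.

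The goodness-of-fit test of Qu et al. (2000) refers $\inf Q$ to a chi-squared distribution. Under P and D it has $J-1$ degrees of freedom.

### 4.2 Centering the weight matrix within sequences

Let $\bar\psi_z$ be the mean of $\psi_i$ in sequence $z$, and define

$$
\widetilde\Omega=\frac n{n-1}\sum_i(\psi_i-\bar\psi_{Z_i})(\psi_i-\bar\psi_{Z_i})^\top .
$$

This matrix does not depend on $\beta$. Hence $\widetilde Q(\beta)=(\sum_i\psi_i)^\top\widetilde\Omega^{-1}(\sum_i\psi_i)$ is quadratic and has a closed-form minimizer $\widetilde\beta$. Its variance estimator is $\widetilde V=(B^\top\widetilde\Omega^{-1}B)^{-1}$, where $B=-\sum_i\partial\psi_i/\partial\beta^\top$. This is a classical minimum-distance construction, close to the use of within-cohort covariances by Roth and Sant'Anna (2023).

Let $V$ be $\widetilde V$ with $\widetilde\Omega$ replaced by its expectation. It is the covariance under optimal weighting of these estimating functions, which is the precision that QIF aims for.

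## 5 Finite-sample and asymptotic results

Theorem 1 shows that the size of the first wave limits how large the minimized objective can be. Let $v$ be the coordinate vector of the effect in sequence 1 and period 1.

**Theorem 1.** *Suppose that Assumption 1 holds, the structure is P or S, and $\sum_i(Y_i-\bar Y_{Z_i})(Y_i-\bar Y_{Z_i})^\top$ is nonsingular. Then there is a curve $\beta(s)=v/s+O(1)$, defined for small $s\ne0$ of either sign, such that*

$$
\inf Q\ \le\ \limsup_{s\to0}Q\{\beta(s)\}\ \le\ q:=\frac{n_1(1-\pi_1)}{1-3\pi_1(1-\pi_1)} .
$$

The nonsingularity condition is generic once $I\ge2J-1$. No assumption is made about the adjustment, which may be fitted by any machine-learning method. If $q$ is below the critical value, the goodness-of-fit test accepts every such data set, however wrong the model is. Moreover, the profile confidence set $\{\theta(\beta):Q(\beta)\le\inf Q+c\}$ is unbounded in both directions whenever $\inf Q+c>q$.

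The mechanism is as follows. Increasing the first-period effect by $t$ adds the same constant $\pi_1t$ to the first-period residual of every cluster outside sequence 1. This leaves the contrasts among those sequences unchanged but inflates the weight matrix, so the contrasts cease to count. The price is about one unit of $Q$ for each cluster in the first wave, and the saving is about one unit for each sequence. Theorem 2 shows that, asymptotically, this comparison alone decides whether the estimator fails.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and the structure is P or D. Let $J\to\infty$ and $n\to\infty$ at arbitrary rates. Then, for every sequence $M_J$ with $J^{-1/3}\le M_J\le J^{1/5}$,*

$$
P\big\{|\theta(\widehat\beta_{\rm QIF})-\theta_0|>M_J\big\}=P(\chi^2_{J-1}>n)+o(1).
$$

*In contrast, $\theta(\widehat\beta_{\rm ind})$ is unbiased with variance $O(\log J/I)$.*

The same probability applies to a vanishing and a diverging tolerance, so there is no intermediate behavior. Under these assumptions, QIF is consistent for the average effect if and only if

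$$
(I-J^2)/J^{3/2}\to+\infty .
$$

If this ratio tends to $x\in[-\infty,\infty)$, the probability of divergence tends to $1-\Phi(x/\sqrt2)$. In particular, when $\limsup I/J^2<1$, adding the exchangeable basis turns a consistent estimator into one that diverges with probability tending to one. This happens even if the true correlation is exchangeable, and even though the number of estimating functions is $o(I)$.

Theorem 3 shows that the failure comes from the weight matrix, and that the estimating functions themselves are sound.

**Theorem 3.** *Under the conditions of Theorem 2, suppose that $n/\log J\to\infty$. Then, for every sequence of nonzero deterministic vectors $a\in\mathbb R^p$,*

$$
\frac{a^\top(\widetilde\beta-\Delta)}{(a^\top\widetilde Va)^{1/2}}\xrightarrow{d}N(0,1),\qquad
\frac{a^\top\widetilde Va}{a^\top Va}\xrightarrow{p}1,\qquad
a^\top Va\le\operatorname{Var}(a^\top\widehat\beta_{\rm ind}).
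$$

*If also $n/\sqrt J\to\infty$, the test that refers $\min\widetilde Q$ to $\chi^2_{J-1}$ has asymptotically correct size.*

**Remark 1.** Centering the weight matrix at the overall mean of the $\psi_i$ does not help. It replaces $Q$ by the increasing function $Q/(1-Q/I)$, which has the same minimizers.

## 6 Numerical illustration

The numbers in this section evaluate our formulas. They are not simulations or reanalyses. With equal allocation, $q=nJ(J-1)/(J^2-3J+3)$.

**Table 1.** Balanced designs under P in which the 5% goodness-of-fit test cannot reject, under the condition of Theorem 1.

| Sequences $J$ | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|
| $q/n$ | 1.71 | 1.54 | 1.43 | 1.30 | 1.23 | 1.11 |
| Critical value | 7.81 | 9.49 | 11.07 | 14.07 | 16.92 | 30.14 |
| Largest $I$ with $q$ below it | 16 | 30 | 42 | 80 | 130 | 540 |

In the first example, $q=6.15$, so the test has no power. A small pilot wave has a stronger effect. If $n_1\le3$ and $\pi_1\le0.1$, then $q<3.84$. The 95% profile confidence set for the average effect is then unbounded, however large the other waves are.

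For the second example, a balanced design with 72 sequences of 77 units lies inside the critical window, and the limiting formula of Theorem 2 is about 0.3. With 47 sequences of 118 units it is below $10^{-6}$. All designs simulated by Lyu and Wang (2026) have $I>2J^2$.

## 7 Discussion

In the setting of Theorem 2, the quantity that governs QIF is the number of clusters per sequence compared with the number of sequences. Since within-sequence centering removes this restriction and also removes the need for numerical optimization, we suggest using it when sequence sizes are fixed.

Our results concern the unconstrained global minimum, which is how QIF is defined. A local search started at $\widehat\beta_{\rm ind}$, or an iteration that holds the weight matrix fixed at each step, may stop near the truth. We do not analyze such algorithms. Theorem 2 does show that, below the threshold, an output near the truth is with high probability not the QIF minimizer.

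We have not treated independent assignment with indicators centered at the nominal probabilities. There, chance imbalance in the sequence sizes penalizes a common shift of the residuals, and we expect a lower threshold. Theorems 2 and 3 also leave open saturated effects, further bases, non-Gaussian errors, and cross-fitted adjustment.

## Supplementary Material A. Estimating equations in dual form

An *array* is $w=(w_1,\dots,w_J)$ with $w_z\in\mathbb R^r$. We call $(z,j)$ a cell and $(w_{zj})_z$ column $j$. The array is *centered* if $\sum_zn_zw_z=0$. Write $h\otimes b$ for the array with entries $h_zb_j$, and $e_j$ for the $j$th coordinate vector. Let $m(\beta)=(\widetilde D_z\beta)_z$, and define

$$
\mathcal M=\{m(\beta):\beta\in\mathbb R^p\},\qquad
\mathcal H=\Big\{h\in\mathbb R^J:\sum_zn_zh_z=0\Big\},\qquad
\mathcal W=\mathcal M+\{h\otimes\mathbf 1:h\in\mathcal H\}.
$$

In each structure, the successive differences of $z\mapsto\mathbf 1^\top D_z\beta$ can be chosen freely. Hence the linear combinations of the components of $\psi_i(\beta)$ are exactly $w_{Z_i}^\top\{Y_i-m_{Z_i}(\beta)\}$ with $w\in\mathcal W$.

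Call $\lambda\in\mathbb R^I$ *feasible for $\beta$* if

$$
\sum_i\lambda_iw_{Z_i}^\top\{Y_i-m_{Z_i}(\beta)\}=0\quad\text{for all }w\in\mathcal W. \tag{1}
$$

The objective is the squared length of the projection of $\mathbf 1\in\mathbb R^I$ on the column space of the matrix with rows $\psi_i^\top$. Therefore

$$
Q(\beta)=\min\{|\lambda-\mathbf 1|^2:\lambda\text{ feasible for }\beta\}. \tag{2}
$$

This is the Euclidean likelihood form of continuous updating (Antoine et al., 2007).

Define the within-sequence form

$$
\mathcal S(w,w')=\sum_i\{w_{Z_i}^\top(Y_i-\bar Y_{Z_i})\}\{w_{Z_i}'^\top(Y_i-\bar Y_{Z_i})\}.
$$

Suppose that $\mathcal S$ is positive definite on a subspace $\mathcal V$, and let $f$ be a linear form on $\mathcal V$. By least squares, there is $\zeta\in\mathbb R^I$, summing to zero within each sequence, such that

$$
\sum_i\zeta_iw_{Z_i}^\top(Y_i-\bar Y_{Z_i})=-f(w)\ \ (w\in\mathcal V),\qquad
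|\zeta|^2=\max_{w\in\mathcal V\setminus\{0\}}\frac{f(w)^2}{\mathcal S(w,w)}. \tag{3}
$$

The maximum is taken to be zero if $\mathcal V=\{0\}$.

## Supplementary Material B. Proofs

### B.1 Proof for Theorem 1

We first construct the curve for all three structures, with a remainder term. We then show that the remainder vanishes under P and S.

**Part I (An escape curve)**

Let $x_z=1\{z=1\}-\pi_1$. Take $j=1$ under P and S, and $j=J$ under D. Then $u=x\otimes e_j$ equals $m(v)$, where under D we let $v$ be the coordinate vector of $\beta_J$.

Put $\lambda_1^*=-\pi_1/(1-\pi_1)$ and $\lambda_z^*=1$ for $z\ge2$. For $z\ge2$, let $\check w_z$ be $w_z$ minus the weighted mean of $w_2,\dots,w_J$. For a centered array that mean is $\lambda_1^*w_1$. Thus, for centered $w$ and $m$,

$$
[w,m]:=\sum_zn_z\lambda_z^*w_z^\top m_z=\sum_{z\ge2}n_z\check w_z^\top\check m_z .
$$

In particular, $[w,u]=0$. Define

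$$
\mathcal N=\{w\in\mathcal W:\text{column }j\text{ of }w\text{ is zero, and }[w,m]=0\text{ for all }m\in\mathcal M\}.
$$

Suppose that $\mathcal S$ is positive definite on $\mathcal N$. Let $\zeta^0$ and $F=|\zeta^0|^2$ be given by (3), with $\mathcal V=\mathcal N$ and $f(w)=[w,\bar Y]$.

We seek solutions of (1) of the form

$$
\beta=v/s+b,\qquad \lambda_i=\lambda^*_{Z_i}+s\eta_{Z_i}+\zeta_i,
$$

where $\eta\in\mathbb R^J$ and $\zeta$ sums to zero within sequences. Since $[w,u]=0$, equation (1) becomes

$$
[w,\bar Y-m(b)]-\sum_zn_z\eta_zx_zw_{zj}+\sum_i\zeta_iw_{Z_i}^\top(Y_i-\bar Y_{Z_i})+s\sum_zn_z\eta_zw_z^\top\{\bar Y_z-m_z(b)\}=0 .
$$

At $s=0$, the left side is an affine map from $(b,\eta,\zeta)$ to the dual of $\mathcal W$. The annihilator of the range of its linear part in $(b,\eta)$ is $\mathcal N$. By (3), the equation therefore has a solution with $\zeta=\zeta^0$. The full linear part is onto, because an element annihilating its range lies in $\mathcal N$ and has $\mathcal S(w,w)=0$. The implicit function theorem extends the solution continuously to small $s$.

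We obtain $\beta(s)=v/s+O(1)$ and feasible weights tending to $(\lambda^*_{Z_i}+\zeta_i^0)_i$. Multiples of feasible weights are feasible, so (2) gives, for every real $\gamma$,

$$
\limsup_{s\to0}Q\{\beta(s)\}\le\sum_zn_z(\gamma\lambda_z^*-1)^2+\gamma^2F. \tag{4}
$$

**Part II (The remainder vanishes under P and S)**

Let $w=m+h\otimes\mathbf 1\in\mathcal N$, with $m\in\mathcal M$. Column 1 of $m$ is constant over $z\ge2$, and column 1 of $w$ is zero. So $h$ is constant over $z\ge2$, and $\check w=\check m$. Then

$$
0=[w,m]=\sum_{z\ge2}n_z|\check w_z|^2 .
$$

Hence $\check w=0$, which means that $w=x\otimes b$ for some $b\in\mathbb R^r$.

Since every $x_z$ is nonzero, the hypothesis of the theorem makes $\mathcal S$ positive definite on $\mathcal N$. The array $\bar Y$ is centered and $\check w=0$, so $[w,\bar Y]=0$ and $F=0$. Finally,

$$
\sum_zn_z\lambda^*_z=I\,\frac{1-2\pi_1}{1-\pi_1},\qquad
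\sum_zn_z\lambda_z^{*2}=I\,\frac{1-3\pi_1+3\pi_1^2}{(1-\pi_1)^2}.
$$

Minimizing (4) over $\gamma$ gives $I-I(1-2\pi_1)^2/(1-3\pi_1+3\pi_1^2)=q$. ∎

### B.2 Proof for Theorem 2

We show that $\min(n,T)+O_p(1)$ bounds the minimum, where $T\sim\chi^2_{J-1}$. We then prove convergence when $T$ is clearly below $n$, and divergence when it is clearly above.

Throughout, $C$ and $c$ are positive constants depending only on $c_0$, and "w.h.p." means with probability tending to one. Let $\nu=\|\Sigma\|$, so that $c_0\le\nu\le p\le J$. Arrays carry the Euclidean norm $\|w\|^2=\sum_z|w_z|^2$ and also the norm $\|w\|_\Sigma^2=n\sum_zw_z^\top\Sigma w_z$. By Assumption 2, $Y_i=m_{Z_i}(\Delta)+\epsilon_i-\bar\epsilon$, and $E|\bar\epsilon|^2\le1/n$.

**Part I (Geometry of the design)**

The *corner cells* are $(1,1)$ and $(J,J-1)$ under P, and $(1,J)$ under D. For a corner $e=(z,j)$, let $u^e$ have entries $1\{y=z\}-1/J$ in the cells $(y,j)$ and zeros elsewhere. Each $u^e$ is $m(\cdot)$ evaluated at a signed coordinate vector.

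Let $\Pi$ be the Euclidean projection on $\mathcal M$, and put $Kh=p^{-1/2}\Pi(h\otimes\mathbf 1)$ for $h\in\mathcal H$.

**Lemma 1.** *Under P and D, the following hold.*

(a) $|\theta(\beta)|\le CJ^{-1}\sqrt{\log J}\,\|m(\beta)\|$.

(b) $\|K\|_F^2\le6$.

(c) *For large $J$, every $m\in\mathcal M$ that vanishes on the corner cells satisfies $\max_z|m_z|^2\le\frac35\|m\|^2$.*

(d) *If $m(b)+h\otimes\mathbf 1$ vanishes on columns 1 and 2, and on all cells $(z,z)$ under P or all cells $(z,J)$ under D, then $b=0$ and $h=0$. In particular, $\dim\mathcal W=p+J-1$.*

*Proof.* Put $\omega_d=d(J-d)/J$ under P and $\omega_d=J-d+1$ under D. We first show that

$$
\|m(\beta)\|^2\ge\tfrac16\sum_d\omega_d\beta_d^2. \tag{5}
$$

Under P, $\|m(\beta)\|^2=\sum_d\omega_d\beta_d^2$. Under D, write $B_l=\sum_{d\le l}\beta_d$ and set $\beta_d=0$ for $d\le0$. Then $m_{zl}=\beta_{l-z+1}-B_l/J$, and

$$
\|m\|^2=\sum_d\omega_d\beta_d^2-J^{-1}\sum_{d,d'}\min(\omega_d,\omega_{d'})\beta_d\beta_{d'} .
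$$

In the variables $\sqrt{\omega_d}\beta_d$, the subtracted form has squared Frobenius norm $(J+1)/(2J)\le2/3$. Since $1-\sqrt{2/3}>1/6$, (5) follows.

(a) Apply Cauchy–Schwarz, using (5) and $\sum_d1/\omega_d\le C\log J$.

(b) By (5), $\|\Pi(h\otimes\mathbf 1)\|^2\le6\sum_d\omega_d^{-1}\{\sum_zh_z(\widetilde D_z^\top\mathbf 1)_d\}^2$. The entry $(D_z^\top\mathbf 1)_d$ is $1\{z\le d\}$ under P and $1\{z\le J-d+1\}$ under D. In both cases $\sum_z(\widetilde D_z^\top\mathbf 1)_d^2\le\omega_d$. Summing over an orthonormal basis of $\mathcal H$ gives $p\|K\|_F^2\le6p$.

(c) Under P we have $\beta_1=\beta_{J-1}=0$. For $2\le d\le J-2$, we have $(1\{z\le d\}-d/J)^2\le\omega_d/2$, which gives the claim.

Under D, $m_{z+1,l+1}=m_{zl}-\beta_{l+1}/J$ for $0\le l<J$, with $m_{z0}=0$. Hence $|m_{z+1}|\le|m_z|+|\beta|/J$. Because $m_{1J}=0$, also $|m_1|\le|m_2|+|\beta|/J$. Two different rows cannot both have norm above $\|m\|/\sqrt2$, and $|\beta|\le\sqrt6\|m\|$ by (5). Therefore $\max_z|m_z|\le(2^{-1/2}+\sqrt6/J)\|m\|$.

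(d) Column 1 gives $h_2=\dots=h_J$. Under P, column 2 gives $h_1=h_2$, so $h=0$, and the diagonal cells give $b=0$. Under D, column 2 gives $b_1=0$, and column 1 then gives $h_1=h_2$, so $h=0$. Column $J$ shows that $b$ is constant, and hence zero. ∎

**Part II (The overidentifying moments)**

Let $w^h=h\otimes\mathbf 1-\Pi(h\otimes\mathbf 1)$. These arrays form the $(J-1)$-dimensional space $\mathcal W_0=\mathcal W\cap\mathcal M^\perp$.

Take the span of the right singular vectors of $K$ with singular values at most $\sqrt{c_0}/2$. Let $\mathcal H_1$ be its subspace on which $w^h$ vanishes at the corner cells. By Lemma 1(b), $\mathcal H_1$ has codimension at most $24/c_0+2$ in $\mathcal H$. Assumption 3 and the triangle inequality give

$$
\|w^h\|_\Sigma\ge\tfrac12\sqrt{c_0np\nu}\,|h|\qquad(h\in\mathcal H_1).
$$

Choose a $\Sigma$-orthonormal basis $w^1,\dots,w^{J-1}$ of $\mathcal W_0$ whose first $\ell$ elements span $\{w^h:h\in\mathcal H_1\}$. Then $J-1-\ell\le C$. The map from $h$ to any one row, or any one column, of $w^h$ has squared Frobenius norm at most $14p$, by Lemma 1(b). Combining this with the last display gives, for all $z$ and $j$,

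$$
n\sum_{a\le\ell}|w_z^a|^2\le C/\nu,\qquad n\sum_{a\le\ell}\sum_y(w^a_{yj})^2\le C/\nu. \tag{6}
$$

Define the matrices $\Gamma_z=(n\,w_z^{a\top}\Sigma w_z^b)_{a,b}$. They sum to $\mathrm{Id}$. By (6) and $J-1-\ell\le C$,

$$
\max_z\operatorname{tr}\Gamma_z\le C. \tag{7}
$$

Let $G_z=(\sum_{i:Z_i=z}w_z^{a\top}\epsilon_i)_a$. These vectors are independent with laws $N(0,\Gamma_z)$. Thus $U=\sum_zG_z$ is standard normal, and

$$
T=|U|^2\sim\chi^2_{J-1}.
$$

Since $w^a$ is centered and orthogonal to $\mathcal M$, we have $U_a=\sum_iw^{a\top}_{Z_i}\{Y_i-m_{Z_i}(\beta)\}$ for every $\beta$. Let $U'$ be $U$ with the coordinates after $\ell$ set to zero. Then $T'=|U'|^2=T-O_p(1)$.

Put $\widehat\Gamma=\frac n{n-1}(\mathcal S(w^a,w^b))_{a,b}$. It is independent of $U$ and is distributed as $(n-1)^{-1}\sum_z\sum_{k<n}g_{zk}g_{zk}^\top$, with independent $g_{zk}\sim N(0,\Gamma_z)$. Let $\Xi=\widehat\Gamma-\mathrm{Id}$. Gaussian fourth moments and (7) give

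$$
E\|\Xi\|_F^2=\frac1{n-1}\sum_z\{(\operatorname{tr}\Gamma_z)^2+\operatorname{tr}\Gamma_z^2\}\le\frac{CJ}n,\qquad
E(\operatorname{tr}\Xi)^2=\frac2{n-1}\sum_z\operatorname{tr}\Gamma_z^2\le\frac{CJ}n .
$$

The same bounds hold for the leading $\ell\times\ell$ block. Consequently,

$$
U^\top\Xi U=O_p(\sqrt{J/n}),\qquad U'^\top\Xi U'=O_p(\sqrt{J/n}),\qquad|\Xi U|^2=O_p(J/n). \tag{8}
$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, mean-zero, symmetric $d\times d$ matrices $A_k$ with $\lambda_{\max}(A_k)\le L$, it states that

$$
P\Big\{\lambda_{\max}\Big(\sum_kA_k\Big)\ge y\Big\}\le d\exp\Big\{-\frac{y^2}{2\|\sum_kEA_k^2\|+2Ly/3}\Big\}.
$$

Apply it to $(\Gamma_z-g_{zk}g_{zk}^\top)/(n-1)$. Here $L=1/(n-1)$, and the variance term is at most $C/n$ by (7). This gives $P\{\lambda_{\min}(\widehat\Gamma)\le1/2\}\le Je^{-cn}$. The identity $\widehat\Gamma^{-1}=\mathrm{Id}-\Xi+\Xi\widehat\Gamma^{-1}\Xi$ and (8) now show that, if $n/\log J\to\infty$,

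$$
\|\widehat\Gamma^{-1}\|\le2\ \text{ w.h.p.},\qquad U^\top\widehat\Gamma^{-1}U=T+O_p(\sqrt{J/n}+J/n). \tag{9}
$$

**Part III (Upper bounds for the minimum)**

Suppose first that $n\ge J/2$. Apply (3) with $\mathcal V=\mathcal W_0$ and $f(w^a)=U_a$. The weights $\mathbf 1+\zeta$ satisfy (1) on $\mathcal W_0$ for every $\beta$. They average to one in each sequence, so the equations on $\mathcal M$ can be solved by choosing $\beta$. By (2) and (9),

$$
\inf Q\le\tfrac n{n-1}U^\top\widehat\Gamma^{-1}U=T+O_p(1).
$$

Next suppose that $n\le2J$. Taking $\gamma=1$ in (4) gives $\inf Q\le nJ^2/(J-1)^2+F=n+O(1)+F$. Under P, Section B.1 gives $F=0$ almost surely. We now show that $F=O_p(1)$ under D.

Under D, an element of $\mathcal W$ with zero last column has entries $b_{l-z+1}-b_{J-z+1}$, for some $b\in\mathbb R^J$, plus terms that do not depend on $z$. For $m=m(\beta)$ we have $\check m_{zl}=\beta_{l-z+1}-B_{l-1}/(J-1)$. Thus $[w,m]=n\sum_{z\ge2}w_z^\top\check m_z$ is a bilinear form in $(b,\beta)$. For $d<J$, the coefficient of $nb_d$ in this form is

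$$
\sum_{z=2}^{J-d+1}\check m_{z,z+d-1}-\sum_l\check m_{J-d+1,l}=(J-d)\beta_d-B_d+\frac1{J-1}\sum_{l<d}B_l .
$$

These coefficients are triangular in $\beta$, with diagonal entries $J-d-1$. The form therefore has rank at least $J-2$, and $\dim\mathcal N\le2$.

Let $w\in\mathcal N$ have $\|w\|_\Sigma=1$. Then $[w,\bar Y]=n\sum_{z\ge2}\check w_z^\top\bar\epsilon_z$ has mean zero and variance at most one. Also, $\mathcal S(w,w)$ has mean $1-1/n$ and variance at most $2/n$. By polarization, the matrix of $\mathcal S$ in a $\Sigma$-orthonormal basis of $\mathcal N$ tends to the identity in probability. Hence $\mathcal S$ is positive definite on $\mathcal N$ w.h.p., and $F=O_p(1)$.

Write $\widehat Q=Q(\widehat\beta_{\rm QIF})$. Since $T/J\to1$ in probability, the two bounds combine to give

$$
\widehat Q\le\min(n,T)+O_p(1),\qquad \widehat Q\le\tfrac65\min(n,J)\ \text{ w.h.p.} \tag{10}
$$

We work on the last event from now on.

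**Part IV (Only a corner coefficient can be large)**

Let $\lambda=\mathbf 1+\delta$ attain (2) at $\widehat\beta_{\rm QIF}$, and let $\bar\lambda_z=1+\bar\delta_z$ be its sequence means. Then $|\delta|^2=\widehat Q$ and $|\bar\delta|^2\le\widehat Q/n\le6/5$. Decompose

$$
m=m(\widehat\beta_{\rm QIF}-\Delta)=\sum_et_eu^e+m',\qquad t=\max_e|t_e|,
$$

where $m'\in\mathcal M$ vanishes on the corner cells. For $w\in\mathcal M$, equation (1) reads

$$
\sum_z\bar\lambda_zw_z^\top m_z=R(w):=\frac1n\sum_iw_{Z_i}^\top\epsilon_i+\frac1n\sum_i\delta_iw_{Z_i}^\top\epsilon_i-\sum_z\bar\delta_zw_z^\top\bar\epsilon. \tag{11}
$$

We bound the three terms uniformly over $w\in\mathcal M$ with $\|w\|\le1$. The supremum of the first has second moment at most $p\nu/n$. The third is at most $|\bar\delta||\bar\epsilon|=O_p(n^{-1/2})$.

The second is at most $n^{-1}|\delta|\max_z\|\mathcal E_z\|$, where $\mathcal E_z$ is the $n\times p$ matrix of errors in sequence $z$. A standard Gaussian $n\times p$ matrix has norm above $\sqrt n+\sqrt p+y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $y=\sqrt J$ gives $\max_z\|\mathcal E_z\|\le C\sqrt{\nu(n+J)}$ w.h.p. By (10), $|\delta|^2(n+J)\le CnJ$. Therefore

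$$
\sup_{w\in\mathcal M,\ \|w\|\le1}|R(w)|=O_p(\sqrt{\nu J/n}),\qquad R(u^e)=O_p(1).
$$

The second bound follows from the same three terms, since $E\sum_i(u^{e\top}_{Z_i}\epsilon_i)^2\le n$.

By Cauchy–Schwarz and Lemma 1(c),

$$
\sum_z\bar\lambda_z|m_z'|^2\ge\|m'\|^2-|\bar\delta|\Big(\sum_z|m'_z|^4\Big)^{1/2}\ge\big(1-\sqrt{18/25}\big)\|m'\|^2 .
$$

For a corner $e=(z,j)$, we have $m'_{zj}=0$ and $\sum_ym'_{yj}=0$. Hence

$$
\Big|\sum_y\bar\lambda_yu_y^{e\top}m_y'\Big|=J^{-1}\Big|\sum_y\bar\delta_ym'_{yj}\Big|\le C\|m'\|/J .
$$

Taking $w=m'$ in (11) now gives

$$
\|m'\|\le O_p(\sqrt{\nu J/n})+Ct/J. \tag{12}
$$

Distinct corners lie in different columns. Also $\sum_{y\ne z}\bar\lambda_y\ge J-1-\sqrt{6J/5}>0$, so $\sum_y\bar\lambda_y|u_y^e|^2\ge4\bar\lambda_z/9$ when $\bar\lambda_z>0$. Taking $w=u^e$ in (11), and using (12) with $\nu\le J$, gives

$$
\bar\lambda_z|t_e|\le O_p(1)+Ct/J^2\qquad\text{if }e=(z,j)\text{ and }\bar\lambda_z>0. \tag{13}
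$$

Finally, Lemma 1(a) and (12) give

$$
\theta(\widehat\beta_{\rm QIF})-\theta_0=p^{-1}\sum_e\pm t_e+O_p\big(\sqrt{\log J/n}\big)+O\big(t\sqrt{\log J}/J^2\big). \tag{14}
$$

**Part V (Convergence when $T$ is below $n$)**

Fix $\kappa>0$ and consider the event $T\le n-\kappa\sqrt J$. Its probability tends to zero along any subsequence with $n<J/2$, so we may assume $n\ge J/2$.

On this event, (10) gives $\widehat Q/n\le1-\kappa/(4\sqrt J)$ w.h.p. For $n\le2J$ this uses the first bound in (10), and for $n>2J$ it uses the second. Hence every sequence has

$$
\bar\lambda_z\ge1-(\widehat Q/n)^{1/2}\ge\kappa/(8\sqrt J).
$$

Then (13) gives $t=O_p(\sqrt J)$, and (14) gives

$$
|\theta(\widehat\beta_{\rm QIF})-\theta_0|=O_p(\sqrt{\log J/J})=o_p(J^{-1/3}).
$$

**Part VI (Divergence when $T$ is above $n$)**

Consider the event $T\ge n+\kappa\sqrt J$. Here we may assume $n\le2J$. Put

$$
\widehat w=\sum_{a\le\ell}U_aw^a,\qquad y_i=\widehat w_{Z_i}^\top(\epsilon_i-\bar\epsilon-m_{Z_i}).
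$$

Then $\sum_iy_i=T'$, while feasibility gives $\sum_i\lambda_iy_i=0$. By Cauchy–Schwarz,

$$
T'^2\le\widehat Q\sum_iy_i^2,\qquad
\sum_iy_i^2=\mathcal S(\widehat w,\widehat w)+n\sum_z\{\widehat w_z^\top(\bar\epsilon_z-\bar\epsilon-m_z)\}^2. \tag{15}
$$

By (8), $\mathcal S(\widehat w,\widehat w)\le T'+O_p(\sqrt{J/n})$. We split the last sum in (15) into three contributions.

First, $n\sum_z(\widehat w_z^\top\bar\epsilon_z)^2=n^{-1}\sum_z(U'^\top G_z)^2$. Let $G'_z$ be $G_z$ truncated in the same way as $U'$. Then $U'^\top G_z=|G_z'|^2+(U'-G_z')^\top G_z'$, and $U'-G'_z$ is independent of $G'_z$ with covariance at most $\mathrm{Id}$. By (7), $E(U'^\top G_z)^2\le C$. This contribution is $O_p(J/n)$.

Second, $\sqrt n\,\widehat w_z$ is a mean-zero Gaussian vector with expected squared norm at most $C/\nu$, by (6). Any such vector $g$ satisfies $E\exp\{|g|^2/(4E|g|^2)\}\le\sqrt2$, by Jensen's inequality. A union bound gives $\max_zn|\widehat w_z|^2=O_p(\log J/\nu)$. With (12), this yields

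$$
n\sum_z\{\widehat w_z^\top(\bar\epsilon+m_z')\}^2\le O_p(\log J)\Big(\frac Jn+\frac{t^2}{\nu J^2}\Big).
$$

Third, $\widehat w$ vanishes on each corner $e=(z,j)$. The second bound in (6) therefore gives

$$
t_e^2\,n\sum_y(\widehat w_y^\top u^e_y)^2=\frac{t_e^2}{J^2}\,n\sum_y\widehat w_{yj}^2\le O_p(1)\,\frac{t^2}{\nu J^2}.
$$

Substituting these bounds in (15), and using $J/n\ge1/2$ and $\nu\ge c_0$, we obtain

$$
\frac{T'(T'-\widehat Q)}{\widehat Q}\le O_p(\log J)\Big(\frac Jn+\frac{t^2}{J^2}\Big).
$$

On the present event, w.h.p., we have $T'\ge J/2$, $T'-\widehat Q\ge\kappa\sqrt J/2$ and $\widehat Q\le6n/5$. The left side is then at least $c\kappa\sqrt J\,(J/n)$. It follows that $t/J\ge J^{0.22}$ w.h.p.

It remains to rule out cancellation between the two corners under P. Because $|\bar\delta|^2\le6/5$, one of the two corner sequences has $\bar\lambda_z\ge1-\sqrt{3/5}>1/5$. By (13), its coefficient is at most $O_p(1)+Ct/J^2$, so it is negligible beside $t$. Under either structure, (14) now gives, w.h.p.,

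$$
|\theta(\widehat\beta_{\rm QIF})-\theta_0|\ge t/(2J)-O_p(\sqrt{\log J})>J^{1/5}.
$$

**Part VII (Conclusion)**

By Parts V and VI, the events $\{|\theta(\widehat\beta_{\rm QIF})-\theta_0|>M_J\}$ and $\{T>n\}$ differ with probability at most $P(|T-n|<\kappa\sqrt J)+o(1)$. The central limit theorem bounds this by $C\kappa+o(1)$, uniformly in $n$. Letting $\kappa\downarrow0$ proves the first claim.

For the second claim, let $w\in\mathcal M$ satisfy $\theta(\beta)=\sum_zw_z^\top m_z(\beta)$ for all $\beta$. Then $\theta(\widehat\beta_{\rm ind})-\theta_0=n^{-1}\sum_iw_{Z_i}^\top\epsilon_i$. This has mean zero. By Lemma 1(a), its variance is at most $\nu\|w\|^2/n\le C\log J/I$. ∎

### B.3 Proof for Theorem 3

**Part I (Representation)**

The matrix $\widetilde\Omega$ represents $\widetilde{\mathcal S}=\frac n{n-1}\mathcal S$ on $\mathcal W$. Its determinant is a polynomial in the within-sequence residuals. For $n\ge4$, the residuals of each sequence can be chosen to span any three coordinate directions. By Lemma 1(d), the polynomial is not identically zero. Thus $\widetilde\Omega$ is almost surely invertible.

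Consider the affine space

$$
\mathcal A=\Big\{w\in\mathcal W:n\sum_zw_z^\top m_z(\beta)=a^\top\beta\text{ for all }\beta\Big\},
$$

which is a translate of $\mathcal W_0$. By the Gauss–Markov identity, $a^\top\widetilde\beta=\sum_i\widetilde w_{Z_i}^\top Y_i$, where $\widetilde w$ minimizes $\widetilde{\mathcal S}(w,w)$ over $\mathcal A$. The minimum is $a^\top\widetilde Va$.

Likewise, $a^\top Va$ is the minimum of $\|w\|_\Sigma^2$ over $\mathcal A$, attained at some $w^0$ that is $\Sigma$-orthogonal to $\mathcal W_0$. The independence estimator corresponds to an element of $\mathcal A$, which proves the variance inequality.

Rescale $a$ so that $\|w^0\|_\Sigma=1$, and let $\xi_b=\widetilde{\mathcal S}(w^0,w^b)$ for $1\le b\le J-1$. Solving the quadratic minimization gives

$$
a^\top(\widetilde\beta-\Delta)=\sum_iw_{Z_i}^{0\top}\epsilon_i-\xi^\top\widehat\Gamma^{-1}U,\qquad
a^\top\widetilde Va=\widetilde{\mathcal S}(w^0,w^0)-\xi^\top\widehat\Gamma^{-1}\xi .
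$$

**Part II (Remainders)**

The first sum is exactly standard normal, and $\widetilde{\mathcal S}(w^0,w^0)=1+O_p(n^{-1/2})$. Orthogonality gives $E\xi=0$. Gaussian fourth moments and (7) then give

$$
E|\xi|^2\le\frac3{n-1}\sum_z(n\,w_z^{0\top}\Sigma w_z^0)\operatorname{tr}\Gamma_z\le C/n .
$$

The vector $U$ is standard normal and independent of $(\xi,\widehat\Gamma)$. By (9), $\xi^\top\widehat\Gamma^{-1}U=O_p(n^{-1/2})$ and $\xi^\top\widehat\Gamma^{-1}\xi=O_p(n^{-1})$. Both limits follow.

Finally, the moments on $\mathcal M$ can be set to any value by choosing $\beta$, while those on $\mathcal W_0$ equal $U$. Hence $\min\widetilde Q=U^\top\widehat\Gamma^{-1}U$. When $n/\sqrt J\to\infty$, (9) shows that this is $T+o_p(\sqrt J)$, which gives the correct asymptotic size. ∎

## References

Antoine, B., Bonnal, H., and Renault, E. (2007). On the efficient use of the informational content of estimating equations: Implied probabilities and Euclidean empirical likelihood. *Journal of Econometrics*, 138:461–487.

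Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 317–366.

Gospodinov, N., Kan, R., and Robotti, C. (2017). Spurious inference in reduced-rank asset-pricing models. *Econometrica*, 85:1613–1628.

Hansen, L. P., Heaton, J., and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics*, 14:262–280.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials*, 28:182–191.

Kenny, A., Voldal, E. C., Xia, F., Heagerty, P. J., and Hughes, J. P. (2022). Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. *Statistics in Medicine*, 41:4311–4339.

Kleibergen, F. and Zhan, Z. (2021). Double robust inference for continuous updating GMM. arXiv:2105.08345.

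Lyu, L. and Wang, B. (2026). Optimizing precision in stepped-wedge designs via machine learning and quadratic inference functions. arXiv:2602.10348. Revised as *Improving precision in stepped-wedge designs with machine learning and quadratic inference functions*.

Moreira, M. J., Newey, W. K., and Sharifvaghefi, M. (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77:687–719.

Qu, A., Lindsay, B. G., and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika*, 87:823–836.

Roth, J. and Sant'Anna, P. H. C. (2023). Efficient estimation for staggered rollout designs. *Journal of Political Economy Microeconomics*, 1:669–709.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

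Wang, B., Wang, X., and Li, F. (2024). How to achieve model-robust inference in stepped wedge trials with model-based methods? *Biometrics*, 80:ujae123.

Westgate, P. M. and Braun, T. M. (2012). The effect of cluster size imbalance and covariates on the estimation performance of quadratic inference functions. *Statistics in Medicine*, 31:2209–2222.
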